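# A Szegő Formula for the Regret of Learning-Based Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much exploration an adaptive Linear Quadratic Gaussian (LQG) controller needs when the plant order is unknown and a reference signal already excites part of the spectrum. Up to logarithmic factors, the optimal regret solves a scalar equation involving a Szegő integral of the reference spectrum. For a reference that occupies a frequency band, the optimal regret after $T$ steps is $T^{(1-\omega)/(2-\omega)}$, where $\omega$ is the harmonic measure of the band seen from the least favorable closed-loop pole. Every exponent between $0$ and $1/2$ occurs. One algorithm, which feeds back a weighted Fisher information matrix, attains this rate without knowing the order, the poles or the spectrum. Feedback of the smallest eigenvalue of that matrix stays at $\sqrt T$. We also find the exact minimax exponent over fixed classes of plants with prescribed decay rates and arbitrary order.

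## I. INTRODUCTION

An optimal controller makes the input a function of past outputs, so closed-loop data can hide features of the plant that matter for control [10]. An adaptive controller must pay to reveal them. Regret measures this price. Its typical order is $\sqrt T$, both with state measurements [3] and with partial observations [4], [6]. Polylogarithmic regret is possible under a persistence of excitation assumption [5].

Athrey et al. [1] studied additive exploration for LQG control. Following [2], they proposed LQG-IF2E, whose exploration variance is inversely proportional to the smallest eigenvalue of the Fisher Information Matrix (FIM) of a long autoregressive model. Its purpose is to explore less when the data are already informative, and they left its regret analysis open. Behind that problem lies a broader question. How much exploration is needed when normal operation is only partly informative, and can feedback find this amount?

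A common source of free information is a reference signal, which usually occupies only a band of frequencies. Such a signal is persistently exciting of every finite order, so one might expect it to make exploration unnecessary. We show that this is false when the plant order is unknown. The band nevertheless lowers the regret by a power of $T$, which we compute.

The closest classification of LQG regret is due to Liu [7]. It treats regulation on compact, affinely parameterized families of fixed dimension, where all polynomial exponents are rational. Weighting the FIM by the sensitivity of the cost is an established idea in experiment design [9], and it underlies the approximate regret model of [8]. Our lower bounds use perturbations that are invisible in closed loop, as in [3], [4], [10], written in the dual Youla form of [11]. The analytic ingredients are Szegő's extremal problem [12] and the power laws of stable analytic continuation [13], [14]. To our knowledge, their connection with regret is new.

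Our contributions are the following.

- We give a formula for the optimal regret near each plant, with upper and lower bounds that match up to logarithmic factors (Theorem IV.1).
- We find the exact minimax exponent on fixed classes of plants of arbitrary order (Theorem IV.2).
- We give an FIM-based algorithm that attains both rates. We also prove a $\tilde{\mathcal O}(\sqrt T)$ guarantee for an episodic version of the smallest-eigenvalue rule, and show that this rule gains no power of $T$ from a band-limited reference (Corollary IV.1).

## II. PRELIMINARIES

### A. Notations

The unit circle is $\mathbb T$, and $m$ is normalized arc length. For $|p|<1$, harmonic measure is
$$d\omega_p(\zeta)=\frac{1-|p|^2}{|\zeta-p|^2}\,dm(\zeta).$$
A filter is a matrix series $f=\sum_k f_k\zeta^k$, where $\zeta$ is the unit delay. We write $\|f\|_1=\sum\|f_k\|$ and $\|f\|_2^2=\sum\|f_k\|_{\rm F}^2$. The adjoint on $\mathbb T$ is $f^*$, and $P_+$ keeps the terms with $k\ge0$. For a signal, $\|x\|_{[t]}^2=\sum_{s=1}^t\|x_s\|^2$.

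The horizon $T$ is known and sufficiently large. The symbols $\lesssim$, $\asymp$, $\mathcal O(\cdot)$ and $c>0$ involve constants independent of $T$. The symbol $\ell$ denotes a constant times a power of $\log T$, and it may change from line to line. In statements about a class of plants, all of these are uniform over the class.

### B. Problem setting

The plant is given in innovations form:
$$\hat x_{t+1}=A\hat x_t+Bu_t+Fe_t,\qquad y_t=C\hat x_t+e_t,\qquad \hat x_1=0. \tag{1}$$
Here $y_t\in\mathbb R^{n_y}$, $u_t\in\mathbb R^{n_u}$, the $e_t\sim\mathcal N(0,\Sigma_e)$ are independent with $\Sigma_e\succ0$, and $A$ and $A-FC$ are stable. The model of [1] takes this form after Kalman filtering. The parameter $\Theta=(A,B,C,F,\Sigma_e)$ is unknown, and so is the state dimension.

Put $v_t=(y_t,u_t)$ and $M_k=C(A-FC)^{k-1}[F\ \ B]$. With $v$ and $e$ equal to zero for $t\le0$,
$$Nv=e,\qquad N=[I\ \ 0]-\sum_{k\ge1}M_k\zeta^k=:[a\ \ {-b}]. \tag{2}$$
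Let $G=a^{-1}b$ and $g=\begin{bmatrix}G\\ I\end{bmatrix}$.

**Assumption II.1.** The reference $(r_t)_{t\in\mathbb Z}$ is a centered stationary Gaussian process, independent of $e$. Its spectral density satisfies $c\,wI\preceq\Phi\preceq c^{-1}wI$. The function $w:\mathbb T\to[0,1]$ is even and has finitely many monotone pieces.

The choice $w=0$ gives the regulation problem of [1]. A policy chooses $u_t$ from $y_1,\dots,y_t$, past inputs, the whole reference and private randomness. For known $Q,R\succ0$, let $c_t=(y_t-r_t)^\top Q(y_t-r_t)+u_t^\top Ru_t$ and
$$\mathrm{Regret}(\pi,\Theta)=\mathbb E^\pi_\Theta\sum_{t=1}^Tc_t-\inf_{\pi'}\mathbb E^{\pi'}_\Theta\sum_{t=1}^Tc_t. \tag{3}$$

Let $D=\mathrm{diag}(Q,R)$. The optimal response $W$ from $e$ to $v$ minimizes $\|D^{1/2}W\|_2$ among causal filters with $NW=I$. Let $P$ be the stabilizing Riccati solution for $(A,B,C^\top QC,R)$, and put $[K\ \ K_0]=(R+B^\top PB)^{-1}B^\top P[A\ \ F]$. Then
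$$W_0=\begin{bmatrix}I\\-K_0\end{bmatrix},\qquad W_k=\begin{bmatrix}C\\-K\end{bmatrix}(A-BK)^{k-1}(F-BK_0)\quad(k\ge1). \tag{4}$$
With a causal Lagrange multiplier $\Lambda$, the optimality conditions are
$$DW+P_+(N^*\Lambda)=0,\qquad NW=I. \tag{5}$$
Applying $P_+W^*$ to the first equation and using (4) gives
$$\Lambda=-P_+(W^*DW),\qquad \Lambda_k=-\big(QC+F^\top P(A-BK)\big)(A-BK)^{k-1}(F-BK_0)\quad(k\ge1). \tag{6}$$

**Definition II.1.** Let $\Lambda_k=C_0A_0^{k-1}B_0$, $k\ge1$, be a minimal realization. The set $\mathcal P$ of *active closed-loop poles* is the spectrum of $A_0$.

Thus $\mathcal P$ consists of the eigenvalues of $A-BK$ that do not cancel in (6).

The optimal two-sided response $\Pi$ from $r$ to $v$ and its multiplier $\Xi$ satisfy, on $\mathbb T$,
$$D\Pi+N^*\Xi=\begin{bmatrix}Q\\0\end{bmatrix},\qquad N\Pi=0,\qquad\text{so that}\quad \Pi=g(g^*Dg)^{-1}G^*Q. \tag{7}$$
A superscript $u$ selects the input rows of $W$ or $\Pi$.

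### C. Closed-loop system identification

Fix $H=\lceil(\log T)^5\rceil$ and $\nu\in(0,1]$. The number $\nu$ is a known decay rate for the $M_k$, and $\nu=1$ means that no exponential rate is known. Let $\phi_t=(v_{t-1},\dots,v_{t-H})$ and $J=\mathrm{diag}(\nu^{-2k}I)_{k=1}^H$. We estimate $\mathbf M=[M_1\cdots M_H]$ by
$$V_t=J+\sum_{s\le t}\phi_s\phi_s^\top,\qquad \hat{\mathbf M}_t=\Big(\sum_{s\le t}y_s\phi_s^\top\Big)V_t^{-1}. \tag{8}$$
Apart from $J$ and a Kronecker factor for the noise covariance, $V_t$ is the empirical FIM of [1].

**Definition II.2.** A filter $N=[a\ \ {-b}]$ is *$\kappa$-regular* if $\|N\|_1\le\kappa$ and $a$ has a causal inverse with $\|a^{-1}\|_1\le\kappa$. A plant is *admissible* if:

1. $N$ is $\kappa$-regular and $\kappa^{-1}I\preceq\Sigma_e\preceq\kappa I$;
2. $G^*G\succeq\kappa^{-1}I$ wherever $w>0$;
3. $\|M_k\|\le\kappa\nu^k$ for all $k$, and $\sum_{k>H}\|M_k\|\le T^{-3}$.

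Condition 2 says that every input direction affects the output at the tracked frequencies.

A *perturbation* is a real polynomial $\Delta=\sum_{k=1}^H\Delta_k\zeta^k$ of the same size as $N$. We identify it with $[\Delta_1\cdots\Delta_H]$ and write $\|\Delta\|_V^2=\mathrm{Tr}(\Delta V\Delta^\top)$. Two quadratic forms govern the problem:
$$\mathcal I(\Delta)=\|\Delta W\|_2^2+\int w\|\Delta\|_{\rm F}^2\,dm,\qquad \mathcal H(\Delta)=\|P_+(\Delta^*\Lambda)\|_2^2=\sum_{j\ge0}\Big\|\sum_k\Delta_k^\top\Lambda_{j+k}\Big\|_{\rm F}^2. \tag{9}$$
The form $\mathcal I$ measures the information per step that optimal operation gives about $\Delta$. The Hankel form $\mathcal H$ measures how far $\Delta$ violates the first condition in (5).

## III. ADAPTIVE CONTROL WITH WEIGHTED FISHER FEEDBACK

We call the algorithm LQG-HF2E, for Hankel-weighted Fisher feedback exploration. It keeps the two phases and the doubling episodes of [1].

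**Warm-up phase.** For $t\le T_{\rm w}=H\lceil(\log T)^{c_0}\rceil$, apply $u_t=\xi_t$ and set $\hat e_t=0$. The $\xi_t\sim\mathcal N(0,I)$ are independent, and $c_0$ is a sufficiently large absolute constant.

**Adaptive-control phase.** Episode $k\ge0$ consists of the times $t_k<t\le2t_k$, where $t_k=2^kT_{\rm w}$. Hats denote quantities computed from $\hat{\mathbf M}_{t_k}$. The controller is
$$\hat e_t=y_t-\hat{\mathbf M}_{t_k}\phi_t,\qquad u_t=(\hat W^u\hat e)_t+\sum_{|j|\le H^2}\hat\Pi^u_jr_{t-j}+\sigma_k\xi_t, \tag{10}$$
$$\sigma_k^2=\min\Big\{1,\ \max_{\Delta\ne0}\frac{\hat{\mathcal H}(\Delta)}{\|\Delta\|^2_{V_{t_k}}}\Big\}. \tag{11}$$

> **Algorithm 1: LQG-HF2E**
> 1. Input $Q,R,T,\kappa,\nu$, and run the warm-up phase.
> 2. At each time $t_k$, compute (8), then $\hat W,\hat\Lambda,\hat\Pi$ from (4)–(7), then (11).
> 3. Apply (10) during episode $k$.
> 4. If some $\hat N$ is not $4\kappa$-regular, or a proposed input has norm above $T$, apply zero input from then on.

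The maximum in (11) is a generalized eigenvalue. Replacing $\hat{\mathcal H}(\Delta)$ by $c\|\Delta\|_2^2$ gives the IF2E rule $\sigma_k^2=\min\{1,c/\lambda_{\min}(V_{t_k})\}$. The algorithm needs only $H^2$ steps of reference preview.

## IV. REGRET GUARANTEE

Two lemmas reduce the control problem to a comparison of $\mathcal H$ with $\mathcal I$. The theorems then evaluate that comparison. All proofs are in the Appendix.

### A. Reduction to an extremal problem

**Lemma IV.1.** Let $\Theta$ be admissible and $S\ge1$. Suppose that every perturbation satisfies
$$T\mathcal H(\Delta)\le S\big(\|\Delta\|_J^2+S\|\Delta\|_2^2+T\mathcal I(\Delta)\big). \tag{12}$$
Then the regret of LQG-HF2E on $\Theta$ is at most $\ell S$.

**Lemma IV.2.** There is a polylogarithmic factor $\ell_1$ with the following property. Let $\Theta,\Theta'$ be admissible, with the same $\Sigma_e$ and with $N'=N-\Delta$ for a perturbation $\Delta$. If $S\ge1$ and $S\|\Delta\|_2^2+T\mathcal I(\Delta)\le1/\ell_1$, then every policy satisfies
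$$1+\mathrm{Regret}(\pi,\Theta)+\mathrm{Regret}(\pi,\Theta')\ge\min\{S,T\mathcal H(\Delta)\}/\ell .$$
The forms $\mathcal I$ and $\mathcal H$ are those of $\Theta$.

### B. The Szegő formula

Define $S_T$ as the smallest $S\ge1$ such that
$$\boxed{\ \log S+\int_{\mathbb T}\log\Big(w+\frac ST\Big)\,d\omega_p\ \ge\ 0\quad\text{for all }p\in\mathcal P.\ } \tag{13}$$
Since $S=\sqrt T$ is feasible, $1\le S_T\le\sqrt T$.

**Theorem IV.1.** Fix a plant $\Theta$ whose $G$ has full column rank on the closure of $\{w>0\}$. Take $\nu=1$ and $\kappa$ large enough. There are admissible plants $\Theta_T$ of finite order, with $\|N_T-N\|_1\to0$, such that:

1. LQG-HF2E has regret at most $\ell S_T$ on both $\Theta$ and $\Theta_T$.
2. Every policy, even one designed for this pair, satisfies
$$1+\max\{\mathrm{Regret}(\pi,\Theta),\mathrm{Regret}(\pi,\Theta_T)\}\ge S_T/\ell .$$

A *band* is a finite union $E$ of closed arcs of positive length, symmetric under conjugation. For $w=1_E$ and $\mathcal P\neq\emptyset$, the left side of (13) equals $\log S+(1-\omega_p(E))\log(S/T)+\mathcal O(1)$. Hence
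$$S_T\asymp T^{\frac{1-\omega}{2-\omega}},\qquad\omega=\min_{p\in\mathcal P}\omega_p(E). \tag{14}$$

The mechanism is as follows. Among model errors that the noise does not reveal, the regulator is sensitive only to the values of $\Delta$ at its own poles, and to derivatives at repeated poles. The reference determines $\Delta$ on $E$ with variance $1/T$. Exploration of energy $S$ determines it elsewhere on $\mathbb T$ with variance $1/S$. Analytic continuation to $p$ gives the geometric mean $T^{-\omega}S^{-(1-\omega)}$. The regret is therefore about $S+(T/S)^{1-\omega}$, and balancing the two terms gives (14).

### C. Minimax regret on fixed classes

For $\rho\in(0,1)$, let $\mathcal S(\kappa,\nu,\rho)$ contain all plants (1), of any order, that satisfy conditions 1 and 2 of Definition II.2 and
$$\|W_k\|\le\kappa\rho^k,\qquad\|M_k\|\le\kappa d_k,\qquad d_k=\begin{cases}\nu^k,&\nu<1,\\ \exp(-k^{1/4}),&\nu=1.\end{cases}$$
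This class does not depend on $T$, and all its members are admissible for large $T$.

Let $w=1_E$ for a band $E$. For $\nu=1$, set
$$\alpha=\frac{1-\omega}{2-\omega},\qquad\omega=\min_{|p|\le\rho}\omega_p(E). \tag{15}$$
For $\nu<1$ and $s\in[0,1]$, let $\mathcal U_s$ be the family of subharmonic functions $h\le0$ on $\{|\zeta|<1/\nu\}$ with $h\le-s$ on $\mathbb T$ and $h\le-1$ on $E$. Define $\alpha$ by
$$\alpha=1+\Psi(\alpha),\qquad\Psi(s)=\sup\{h(p):h\in\mathcal U_s,\ |p|\le\rho\}. \tag{16}$$
The function $\Psi$ is nonincreasing and $1$-Lipschitz, with $-1\le\Psi(s)\le-s$. So (16) has a unique solution, and it lies in $[0,1/2]$.

**Theorem IV.2.** Let $n_u\le n_y$ and let $\kappa$ be large enough. Then
$$1+\inf_\pi\ \sup_{\Theta\in\mathcal S(\kappa,\nu,\rho)}\mathrm{Regret}(\pi,\Theta)=T^{\alpha+o(1)},$$
and LQG-HF2E has regret at most $\ell T^\alpha$ on the whole class. If $\emptyset\ne E\ne\mathbb T$, then $0<\alpha<1/2$.

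### D. The smallest-eigenvalue rule

**Corollary IV.1.** Let $\nu=1$.

1. With (11) replaced by the IF2E rule, Algorithm 1 has regret at most $\ell\sqrt T$ on every admissible plant.
2. Fix a plant as in Theorem IV.1, and suppose that $w$ vanishes on an arc. Consider any policy that adds fresh Gaussian noise, of variance at least $\min\{1,c/\lambda_{\min}(V_t)\}$, to its input at every time $t$. Its regret is at least $\sqrt T/\ell$.

Part 1 concerns the controller (10) with the variance frozen during episodes. It does not cover the Ho–Kalman implementation in [1].

## V. EXAMPLES

Take the scalar model of [1] with $A,B,C\ne0$. By (6), its active pole is $p=A-BK$. For a low-pass reference with band $\{e^{i\vartheta}:|\vartheta|\le\Omega\}$,
$$\omega=\frac2\pi\arctan\Big(\frac{1+p}{1-p}\tan\frac\Omega2\Big).$$
The table evaluates the exponent in (14).

| | $\Omega=0$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ | $\pi$ |
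|---|---|---|---|---|---|
| $p=-0.5$ | 0.50 | 0.48 | 0.44 | 0.36 | 0 |
| $p=0.5$ | 0.50 | 0.30 | 0.17 | 0.08 | 0 |
| $p=0.9$ | 0.50 | 0.07 | 0.03 | 0.01 | 0 |

For one first-order plant, the exponent takes every value in $[0,1/2]$ as $\Omega$ varies. It equals $1/3$ when $\tan(\Omega/2)=(1-p)/(1+p)$.

For general spectra and $\mathcal P\ne\emptyset$, formula (13) shows that $S_T$ is bounded exactly when $\int\log w\,dm>-\infty$. This is Szegő's condition for the reference to be unpredictable from its past. Intermediate growth also occurs: $w(e^{i\vartheta})=\exp(-1/\vartheta^2)$ gives $\log S_T\asymp\sqrt{\log T}$.

## VI. CONCLUSIONS

For plants of unknown order, the value of free excitation is a logarithmic average of its spectrum, taken from the closed-loop poles. Fisher feedback attains the resulting regret once the FIM is weighted by a Hankel form. We assumed stable plants, a known horizon and stationary Gaussian references. The logarithmic factors in our proofs are large, and we have not tested the algorithm numerically.

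## APPENDIX

**Organization.** Appendix A studies the optimality conditions. Appendices B and C prove the two lemmas, and Appendices D and E prove the main results. Appendix F states the tools T1–T4.

### A. The optimality conditions

**Lemma A.1.** Let $N$ and $N'=N-\Delta$ be $4\kappa$-regular, and put $x=\|W'-W\|_2^2+\|\Lambda'-\Lambda\|_2^2$.

(a) $x\lesssim\|\Delta W\|_2^2+\mathcal H(\Delta)$, and $\|\Pi'-\Pi\|\lesssim\|\Delta\|$ pointwise on $\mathbb T$.

(b) If $N,N'$ have degree at most $H$, the coefficients of $W,\Lambda,\Pi,\Xi$ are $\mathcal O(e^{-c|k|/H})$, and $\mathcal H(\Delta)\le\ell\|W'-W\|_2^2$.

*Proof.* Consider the self-adjoint operator $\mathcal K=\begin{bmatrix}D&N^\dagger\\N&0\end{bmatrix}$, where $N^\dagger$ is the Hilbert space adjoint. It may act on causal series, on two-sided series, or at one point of $\mathbb T$. In each case $N$ has the bounded right inverse $\begin{bmatrix}a^{-1}\\0\end{bmatrix}$. So $ND^{-1}N^\dagger\succeq cI$, and the Schur complement formula gives $\|\mathcal K^{-1}\|\lesssim1$.

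Subtracting the two versions of (5) gives the exact identity
$$\mathcal K'(W'-W,\ \Lambda'-\Lambda)=\big(P_+(\Delta^*\Lambda),\ \Delta W\big). \tag{17}$$
This identity and its analogue for (7) prove (a).

For (b), take $c$ small and expand $\mathcal K^{-1}=c^2\mathcal K\sum_{j\ge0}(I-c^2\mathcal K^2)^j$. The terms decay geometrically, and term $j$ has bandwidth $(2j+1)H$. This gives the decay, as in [15], and hence $\|W\|_1,\|W'\|_1\le\ell$. By (6), $\|\Lambda'-\Lambda\|_2\le\ell\|W'-W\|_2$. The first component of (17) now bounds $\mathcal H(\Delta)$. ∎

Every perturbation satisfies $\|\Delta\|_1^2\le H\|\Delta\|_2^2$. So, for any two models at squared distance $x$ as above and any perturbation $\Delta$,
$$\mathcal H'(\Delta)\le2\mathcal H(\Delta)+2Hx\|\Delta\|_2^2,\qquad\mathcal I'(\Delta)\le2\mathcal I(\Delta)+2Hx\|\Delta\|_2^2. \tag{18}$$

**Truncation.** Let $\bar N$ be an admissible $N$ truncated at degree $H$. By a Neumann series, $\bar N$ is $2\kappa$-regular and satisfies condition 2 with $2\kappa$. By Lemma A.1(a), truncation changes $W$ and $\Lambda$ by $\mathcal O(T^{-3})$. It therefore changes the forms (9) by at most $\ell T^{-3}\|\Delta\|_2^2$, which does not affect Lemmas IV.1 and IV.2. Until the end of Appendix C, the symbols $W,\Lambda,\Pi,\Xi,g,\mathcal I,\mathcal H$ refer to $\bar N$.

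Define $v^\star=We+\Pi r$ on $[1,T]$, set it to zero elsewhere, and put $\mathcal D_t=\|v-v^\star\|^2_{[t]}$.

**Lemma A.2.** For an admissible plant, every policy, every perturbation and every $t\le T$,
$$\mathrm{Regret}\lesssim\mathbb E\mathcal D_T+\ell,\qquad\mathbb E\mathcal D_T\lesssim\mathrm{Regret}+\ell, \tag{19}$$
$$t\mathcal I(\Delta)/\ell-\ell\|\Delta\|_2^2\le\mathbb E\|\Delta v^\star\|^2_{[t]}\le\ell\big(t\mathcal I(\Delta)+\|\Delta\|_2^2\big). \tag{20}$$

*Proof.* Work in the Hilbert space of square-integrable processes on $[1,T]$ adapted to $r$, the private randomness and $e_1,\dots,e_t$. Policies of finite cost correspond to solutions of $Nv=e$ in this space, because a controller that knows $N$ recovers $e$ causally. If $v^\circ$ is the optimal solution, Pythagoras' theorem gives $\mathrm{Regret}=\mathbb E\|D^{1/2}(v-v^\circ)\|_{[T]}^2$.

The operator $\mathcal K$ has a bounded inverse on this space too, by the same argument. By (5) and (7), the pair $(v^\star,\Lambda e+\Xi r)$ satisfies the optimality conditions for $\bar N$ at all times $H<t\le T-H$. Each other time contributes a residual of mean square $\mathcal O(1)$, and the tail $N-\bar N$ contributes $\mathcal O(T^{-5})$ in total. Thus $\mathbb E\|v^\circ-v^\star\|_{[T]}^2\le\ell$, which proves (19).

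On $[1-H,T]$, the process $v^\star$ differs by expected energy at most $\ell$ from a stationary process with spectrum $W\Sigma_eW^*+\Pi\Phi\Pi^*$. By (7) and condition 2, we have $c\,wgg^*\preceq\Pi\Phi\Pi^*\preceq c^{-1}wI$. Moreover,
$$[W\ \ g]^{-1}=\begin{bmatrix}\bar N\\ [0\ \ I]-W^u\bar N\end{bmatrix}, \tag{21}$$
so $WW^*+gg^*\succeq I/\ell$. The spectrum is therefore within a factor $\ell$ of $WW^*+wI$, which proves (20). ∎

### B. Proof of Lemma IV.1

Until the last step, the factors $\ell$ do not depend on $T_{\rm w}$, and their exponents are absolute. We choose $c_0$ so that $T_{\rm w}$ dominates them. We first analyze the algorithm without the test $\|u_t\|>T$. Let $\mathcal E_t$ be the sum of the exploration variances up to time $t$, so that $\mathcal E_{T_{\rm w}}=T_{\rm w}$.

**The good event.** With probability $1-\mathcal O(T^{-10})$, the following four statements hold.

(G1) $\|e_t\|,\|\xi_t\|\le\log T$ for $t\le T$, and $\|r_t\|\le\log(T+|t|)$ for all $t$.

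(G2) The inequality of T1 holds for each coordinate of $e$, with $\delta=T^{-10}$.

(G3) The bounds (20) hold without the expectation, for all $t\le T$ and all $\Delta$. Also, every filter $f$ with lags in $[-H^2,H^2]$ satisfies
$$\|fr\|_{[t]}^2\le\ell\Big(t\int w\|f\|_{\rm F}^2\,dm+\|f\|_2^2\Big).$$

To obtain (G3), fix a row filter of unit norm. Its output is a centered Gaussian vector with covariance at most $\ell I$. Apply T2 on a $T^{-3}$-net of such filters, which has at most $e^{\ell}$ points. Under (G1) the quadratic forms have norm at most $T^2$, so the bounds extend from the net to all filters.

(G4) For every $z$ in a $T^{-3}$-net of the unit sphere, $\sum_{s\le t}(z^\top\phi_s)^2\ge\mathcal E_t/\ell-\ell$, as long as the input has not been switched off.

To obtain (G4), cut time into blocks $(jH-H,jH]$. Within a block, the model and the variance $\sigma^2$ are fixed. Given the past and $r$, the vector $\phi_{jH+1}$ is an affine function of the block's noises $(e,\sigma\xi)$. By (2) and (10), the linear part of this function has an inverse of norm at most $\ell$. Hence $z^\top\phi_{jH+1}$ is conditionally Gaussian with variance at least $\sigma^2/\ell$. By T2, the process
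$$\exp\sum_j\Big(\frac{\sigma^2}{3\ell}-(z^\top\phi_{jH+1})^2\Big)$$
is a supermartingale. Its maximal inequality and a union bound over the net give (G4).

**Step 1: bounded signals.** Under (G1), suppose that the models used so far are $4\kappa$-regular and that $\|\hat e_s\|\le2\log T$ so far. Lemma A.1(b), (10) and $y=Gu+a^{-1}e$ then give $\|v_s\|\le\Upsilon$, for a fixed polylogarithmic $\Upsilon$. We show by induction on time that these two hypotheses persist.

Assume them up to $t_k$, and put $\Delta^{(k)}=\hat{\mathbf M}_{t_k}-\mathbf M$. We have $y_s=\mathbf M\phi_s+e_s+\beta_s$ with $\|\beta_s\|\le\Upsilon T^{-3}$, so
$$\Delta^{(k)}V_{t_k}=-\mathbf MJ+\sum_{s\le t_k}(e_s+\beta_s)\phi_s^\top .$$
Condition 3 gives $\|\mathbf M\|_J^2\le\ell$, and $J\succeq I$ gives $\log(\det V_{t_k}/\det J)\le\ell$. The signals are bounded, so (G4) extends to the whole sphere. With (G2) and $V_{t_k}\succeq I$, we obtain
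$$\|\Delta^{(k)}\|^2_{V_{t_k}}\le\ell,\qquad V_{t_k}\succeq(\mathcal E_{t_k}/\ell)I,\qquad\|\Delta^{(k)}\|_2^2\le\ell/T_{\rm w}. \tag{22}$$
The choice of $T_{\rm w}$ makes $\|\Delta^{(k)}\|_1\le1/(4\kappa\Upsilon)$. Thus $\hat N$ is $4\kappa$-regular. At each successive time of the episode, $\hat e_t-e_t=\beta_t-(\Delta^{(k)}v)_t$ has norm at most $1$. This closes the induction.

**Step 2: the free information is collected.** We have $\|\Delta v^\star\|^2_{[t]}\le2\|\Delta\|^2_{V_t}+2H\|\Delta\|_2^2\mathcal D_t$. With (G3) and (22), this gives
$$t_k\mathcal I(\Delta)\le\ell\,(1+\mathcal D_{t_k}/\mathcal E_{t_k})\,\|\Delta\|^2_{V_{t_k}}. \tag{23}$$

**Step 3: the deviation is bounded by the exploration energy.** Let $x_k=\|\hat W-W\|_2^2+\|\hat\Lambda-\Lambda\|_2^2$. Lemma A.1(a), (18) and (22) give
$$x_k\lesssim\mathcal I(\Delta^{(k)})+\hat{\mathcal H}(\Delta^{(k)})+\ell x_k/T_{\rm w}.$$
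We absorb the last term into the left side. By (22), the cap in (11) is inactive, so
$$x_k\le\ell\big(\mathcal I(\Delta^{(k)})+\sigma_k^2\big). \tag{24}$$

In episode $k$,
$$u-u^\star=\hat W^u(\hat e-e)+(\hat W-W)^ue+(\hat\Pi-\Pi)^ur+\sigma_k\xi, \tag{25}$$
apart from lags beyond $H^2$. By Lemma A.1(b) and (G1), those lags contribute total energy $\mathcal O(1)$.

Fix $t\ge T_{\rm w}$ and put $Z=1+\mathcal D_t/T_{\rm w}$. By (22) and (23), $t_k\mathcal I(\Delta^{(k)})\le\ell Z$ for every episode begun by time $t$. There are at most $\log_2T$ such episodes. We bound the energy of each term of (25) up to time $t$.

- By (G3) and (22), $\|\Delta^{(k)}v\|^2_{[\min(t,2t_k)]}\le\ell Z$. Hence $\|\hat e-e\|^2_{[t]}\le\ell(T_{\rm w}+Z)$, and the first term obeys the same bound.
- Lemma A.1(b) gives $\|\hat W-W\|_1^2\le\ell x_k+1/T$. By (G1) and (24), the second term has energy at most $\ell(Z+\mathcal E_t)$.
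- Lemma A.1(a) and (G3) bound the energy of the third term by $\ell Z$.
- The fourth term has energy at most $\ell\mathcal E_t$.

The warm-up contributes at most $\ell T_{\rm w}$. Finally, $\bar N(v-v^\star)$ has energy at most $\ell$, so regularity transfers the bound from inputs to outputs. Altogether $\mathcal D_t\le\ell(\mathcal E_t+\mathcal D_t/T_{\rm w})$. Absorbing the last term,
$$\mathcal D_t\le\ell\,\mathcal E_t. \tag{26}$$

**Step 4: the exploration energy.** Let $\gamma_k=\max_\Delta\mathcal H(\Delta)/\|\Delta\|^2_{V_{t_k}}$, which is nonincreasing in $k$. By (23) and (26), $\mathcal I(\Delta^{(k)})\le\ell/t_k$. Lemma A.1(a) and (24) then give $x_k\le\ell(1/t_k+\min\{\gamma_k,\sigma_k^2\})$. Using (18) in both directions,
$$(1+t_k\gamma_k)/\ell\le1+t_k\sigma_k^2\le\ell(1+t_k\gamma_k). \tag{27}$$
We claim that $t_k\sigma_k^2\le\ell S$ for every $k\ge1$.

If $\mathcal E_{t_k}\le S$, then (27) and $\gamma_k\le\gamma_{k-1}$ give $t_k\sigma_k^2\le\ell(1+t_{k-1}\sigma_{k-1}^2)\le\ell S$.

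If $\mathcal E_{t_k}>S$, multiply (12) by $t_k/T\le1$ and use (22), (23) and (26):
$$t_k\mathcal H(\Delta)\le S\big(\|\Delta\|_J^2+S\|\Delta\|_2^2+t_k\mathcal I(\Delta)\big)\le\ell S\|\Delta\|^2_{V_{t_k}}.$$
So $t_k\gamma_k\le\ell S$, and (27) proves the claim.

**Step 5: conclusion.** On the good event, $\mathcal E_T\le2T_{\rm w}+\ell S$, neither safeguard is triggered, and $\mathcal D_T\le\ell(T_{\rm w}+S)$. The safeguarded algorithm always has $\|u_t\|\le T$, so $\mathbb E\mathcal D_T^2\le\ell T^6$. By Cauchy–Schwarz, the complement of the good event contributes $\mathcal O(1)$ to $\mathbb E\mathcal D_T$. Since $T_{\rm w}$ is polylogarithmic, (19) finishes the proof. ∎

### C. Proof of Lemma IV.2

Write $\mathcal R,\mathcal R'$ for the two regrets. We may assume $\mathcal R\le S$ and $\mathcal R'<\infty$. By (19) and (20),
$$\mathbb E_\Theta\|\Delta v\|^2_{[T]}\le\ell\big(T\mathcal I(\Delta)+(1+\mathcal R)\|\Delta\|_2^2\big). \tag{28}$$
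The Kullback–Leibler divergence between the two laws of $(r,v)$ is at most $\frac\kappa2\mathbb E_\Theta\|\Delta v\|^2_{[T]}$. Choose $\ell_1$ so large that the left side of (28) is at most $1/100$ and, by Pinsker's inequality, so is the total variation distance.

Consider the following functions of $(r,v)$:
$$X=\|v-W(Nv)-\Pi r\|^2_{[T]},\qquad X'=\|v-W'(N'v)-\Pi'r\|^2_{[T]}.$$
By (19), $\mathbb E_\Theta X\le\ell(1+\mathcal R)$ and $\mathbb E_{\Theta'}X'\le\ell(1+\mathcal R')$. Under $\Theta$ we have $Nv=e$ and $N'v=e-\Delta v$. Therefore
$$Y:=\|(W'-W)e+(\Pi'-\Pi)r\|^2_{[T]}\le3X+3X'+\ell\|\Delta v\|^2_{[T]}.$$
Three applications of Markov's inequality and one change of measure show that $Y\le\ell(1+\mathcal R+\mathcal R')$ with $\Theta$-probability at least $0.96$.

Since $Y$ is the squared norm of a centered Gaussian vector, $\mathbb EY^2\le3(\mathbb EY)^2$. The Paley–Zygmund inequality gives $Y\ge\mathbb EY/2$ with probability at least $1/12$. The two events intersect, so $\mathbb EY\le\ell(1+\mathcal R+\mathcal R')$. On the other hand, independence of $e$ and $r$ and Lemma A.1(b) give
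$$\mathbb EY\ge cT\|W'-W\|_2^2-1\ge T\mathcal H(\Delta)/\ell-1.\qquad∎$$

### D. Proofs of Theorem IV.1 and Corollary IV.1

For $1\le S\le T$ and $|p|<1$, put
$$\Gamma(p,S)=\exp\Big(-\int\log(w+S/T)\,d\omega_p\Big).$$
Condition (13) reads $\Gamma(p,S)\le S$. The next lemma is Szegő's extremal argument, with a smoothing step that limits the memory of the extremal function.

**Lemma D.1.** Let $\delta=1/\log T$. The following hold uniformly for $p$ in a compact subset of the open unit disc.

(a) Every matrix polynomial $f$ satisfies $T\|f(p)\|_{\rm F}^2\lesssim\Gamma(p,S)\int(S+Tw)\|f\|_{\rm F}^2\,dm$.

(b) There is a scalar function $\psi$ with real Taylor coefficients, analytic and bounded by $S^{-1/2}$ on $\{|\zeta|<1/(1-\delta^2)\}$, such that
$$(S+Tw)|\psi|^2\lesssim1\ \text{ on }\mathbb T,\qquad T|\psi(p)|^2\gtrsim\Gamma(p,S).$$
On any fixed closed arc in the interior of $\{w=0\}$, also $S|\psi|^2\gtrsim1$.

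*Proof.* (a) Subharmonicity of $\log\|f\|_{\rm F}^2$ and Jensen's inequality give
$$\log\|f(p)\|_{\rm F}^2-\log\Gamma(p,S)\le\log\int(w+S/T)\|f\|_{\rm F}^2\,d\omega_p .$$
The claim follows because $\omega_p$ has bounded density.

(b) Let $\lambda=\log(1+Tw/S)\ge0$. Its maximum and total variation are $\mathcal O(\log T)$ by Assumption II.1. Let $\lambda_\delta(\zeta)$ be the supremum of $\lambda$ over the open arc of radius $\delta$ about $\zeta$. Then $\int(\lambda_\delta-\lambda)\,dm\lesssim\delta\log T=1$.

Let $O$ be the outer function with $O(0)>0$ and $-\log|O(z)|^2=\int\lambda_\delta\,d\omega_z$. Its coefficients are real because $w$ is even. Set $\psi(\zeta)=S^{-1/2}O((1-\delta^2)\zeta)$.

For $\zeta\in\mathbb T$, the measure $\omega_{(1-\delta^2)\zeta}$ gives mass $1-\mathcal O(\delta)$ to the arc of radius $\delta$ about $\zeta$. On that arc $\lambda_\delta\ge\lambda(\zeta)$. Hence $-\log(S|\psi(\zeta)|^2)\ge\lambda(\zeta)-\mathcal O(1)$, which is the first bound.

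At $p$ we have $-\log(S|\psi(p)|^2)\le\int\lambda\,d\omega_p+\mathcal O(1)$, which is the second bound. On a fixed arc in the interior of $\{w=0\}$, the Poisson integral of $\lambda_\delta$ is $\mathcal O(\delta^2\log T)$. This gives the last claim. ∎

**The Hankel form.** Write $\Delta=\zeta f$. The pair $(A_0,B_0)$ is controllable, so (9) gives
$$\mathcal H(\Delta)\asymp\Big\|\sum_k\Delta_k^\top C_0A_0^{k-1}\Big\|^2=\Big\|\frac1{2\pi i}\oint f(\zeta)^\top C_0(\zeta I-A_0)^{-1}d\zeta\Big\|^2. \tag{29}$$

**Upper bound on $\Theta$.** If $\mathcal P=\emptyset$, then $\mathcal H=0$ and (12) holds with $S=1$. Otherwise, integrate over circles of radius $1/\log T$ about the points of $\mathcal P$. The resolvent is at most $\ell$ on these circles. Since $|\log(w+S_T/T)|\le\log T$, we also have $\Gamma(\zeta,S_T)\lesssim S_T$ on them. Lemma D.1(a) yields
$$T\mathcal H(\Delta)\le\ell S_T\big(S_T\|\Delta\|_2^2+T\mathcal I(\Delta)\big). \tag{30}$$
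Thus (12) holds with $S=\ell S_T$, and Lemma IV.1 applies.

**Lower bound.** If $S_T=1$, take $\Theta_T=\Theta$. Otherwise $\Gamma(p,S_T)=S_T$ for some $p\in\mathcal P$. Let $z$ be an eigenvector of $A_0$ for $p$. By observability, there is a real unit vector $\eta$ with $\eta^\top C_0z\ne0$.

Let $\chi$ be the first row of $[0\ \ I]-W^uN$. It is analytic in a neighborhood of the closed disc, and $\chi W=0$. It has no zero in the closed disc, because $\chi g$ is a coordinate vector.

Take $\psi$ from Lemma D.1(b) with $S=S_T$. Let $\Delta$ be the Taylor polynomial of degree $H$ of $\zeta\psi\,\eta\chi$. The coefficients of this function are $\mathcal O((1-\delta^2)^k)$, and $H\delta^2\ge(\log T)^3$. So the truncation error is smaller than every power of $1/T$. Applying the matrix in (29) to $z$, we find
$$S_T\|\Delta\|_2^2+T\mathcal I(\Delta)\lesssim1,\qquad T\mathcal H(\Delta)\gtrsim T|\psi(p)|^2\gtrsim S_T .$$
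Divide $\Delta$ by a polylogarithmic factor so that the hypothesis of Lemma IV.2 holds and $\|\Delta\|_1\to0$. Then $N_T=N-\Delta$ is rational and regular. It defines a plant $\Theta_T$ of the form (1), which is admissible if $\kappa$ was chosen with slack. Lemma IV.2 proves part 2.

**Upper bound on $\Theta_T$.** By Lemma A.1(a) and (30), the squared distance $x$ between the two models is at most $\ell S_T/T$. By (18), inequality (30) then holds for $\Theta_T$ with a larger $\ell$. Lemma IV.1 completes part 1. ∎

**Proof of Corollary IV.1.** Under the IF2E rule, $\hat{\mathcal H}(\Delta)\le\ell\|\Delta\|_2^2\le\ell\sigma_k^2\|\Delta\|_{V_{t_k}}^2$. So (24) and (26) remain valid. By (22), $t_k\sigma_k^2\le\ell T/\mathcal E_{t_k}$. The variances are nonincreasing, so also $t_k\sigma_k^2\le\mathcal E_{t_k}$. Multiplying these bounds gives $t_k\sigma_k^2\le\ell\sqrt T$. Step 5 of Appendix B then proves part 1.

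For part 2, build $\Delta$ as above with $S=1$ and any unit vector $\eta$. Lemma D.1(b) gives $\|\Delta\|_2\asymp1$ and $T\mathcal I(\Delta)\lesssim1$. If $\mathcal R$ is the regret, (28) gives $\mathbb E\lambda_{\min}(V_T)\le\ell(1+\mathcal R)$. The noise added at time $t$ is orthogonal to the rest of $u_t-u_t^\star$. By (19) and Jensen's inequality,
$$\ell(1+\mathcal R)\ge\mathbb E\mathcal E_T\gtrsim\frac{T}{\mathbb E\lambda_{\min}(V_T)}\ge\frac{T}{\ell(1+\mathcal R)}.\qquad∎$$

### E. Proof of Theorem IV.2

Put $S=T^\alpha$.

**Upper bound.** By (6), $\|\Lambda_k\|\lesssim\rho^k$ on the class. Cauchy's estimates and (9) give $\mathcal H(\Delta)\le\ell\max_{|p|\le\rho}\|\Delta(p)\|_{\rm F}^2$. Normalize $\Delta$ so that
$$\|\Delta\|_J^2+S\|\Delta\|_2^2+T\mathcal I(\Delta)=1.$$
By Lemma IV.1, it suffices to show that $T\|\Delta(p)\|_{\rm F}^2\le\ell S$ for $|p|\le\rho$.

For $\nu=1$, this follows from Lemma D.1(a), since $\Gamma(p,S)\le(T/S)^{1-\omega}=S$.

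For $\nu<1$, Cauchy–Schwarz gives $\|\Delta\|_{\rm F}^2\le\ell$ on $\{|\zeta|\le1/\nu\}$ and $\|\Delta\|_{\rm F}^2\le\ell/S$ on $\mathbb T$. Tool T3 gives $\|\Delta\|_{\rm F}^2\le\ell/T$ on $E$. Hence $\log(\|\Delta\|_{\rm F}^2/\ell)/\log T$ belongs to $\mathcal U_\alpha$, and
$$T\|\Delta(p)\|_{\rm F}^2\le\ell T^{1+\Psi(\alpha)}=\ell S .$$

**An almost extremal polynomial.** The lower bound is trivial if $\alpha=0$, so let $\alpha>0$. We first choose a point $p_*$ with $|p_*|=\rho$. For $\nu=1$, it minimizes the harmonic function $p\mapsto\omega_p(E)$ on $\{|p|\le\rho\}$. For $\nu<1$, it maximizes $\sup_{h\in\mathcal U_\alpha}h$ there. This envelope is harmonic in the open unit disc by Perron's argument.

Fix $\varepsilon>0$. We claim that there are a point $p$ on the open segment from $0$ to $p_*$ and real polynomials $\psi=\psi_T$, of degree at most $H-3$, such that
$$\sup_k\frac{|\psi_k|}{d_k}\to0,\qquad(S+T1_E)|\psi|^2\lesssim T^{-\varepsilon}\ \text{ on }\mathbb T,\qquad T|\psi(p)|^2\gtrsim ST^{-3\varepsilon}. \tag{31}$$

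For $\nu=1$, take $p$ close to $p_*$, multiply the function of Lemma D.1(b) by $T^{-\varepsilon}$, and truncate it. The first property holds because $k^{1/4}-\delta^2k\le\delta^{-2/3}=o(\log T)$.

For $\nu<1$, choose $p$ close to $p_*$ and $h\in\mathcal U_\alpha$ with $h(p)\ge\alpha-1-\varepsilon$. Following the method of [19], apply T4 with weight $h\log T$. This gives a holomorphic function $f$ with
$$|f(p)|^2=T^{h(p)},\qquad\int_{|\zeta|<1/\nu}|f|^2T^{-h}\lesssim1 .$$
Since $h\le0$, its coefficients satisfy $|f_k|\lesssim\sqrt{k+1}\,\nu^k$. Upper semicontinuity of $h$ and the mean value inequality give $|f|^2\lesssim T^{-\alpha+\varepsilon}$ on $\mathbb T$ and $|f|^2\lesssim T^{-1+\varepsilon}$ on $E$.

Write $f=f^{(1)}+if^{(2)}$, where both parts have real coefficients. Both obey the same bounds because $E$ is symmetric, and one of them has modulus at least $|f(p)|/2$ at $p$. Multiplying that part by $T^{-\varepsilon}$ and truncating gives (31).

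**A nominal plant.** After a change of input and output coordinates, assume $Q=I$ and $R=I$. Take a diagonal plant with $\Sigma_e=I$. Its first channel is
$$y=\zeta u+a_0^{-1}e,\qquad a_0=\prod_{z\in\{p,\bar p\}}(1-z\zeta),$$
with a single factor if $p$ is real. The other channels are $y=\zeta u+e$, or $y=e$ once no inputs remain. Thus $G^*G=I$. We perturb only the first channel and omit the others.

Direct minimization gives
$$N^0=[a_0\ \ {-\zeta a_0}],\qquad W^0=\frac12\begin{bmatrix}1+a_0^{-1}\\(1-a_0^{-1})/\zeta\end{bmatrix},\qquad (W^0)^*W^0=\frac{1+|a_0|^{-2}}2 .$$
The coefficients of $a_0^{-1}$ are at most $\rho^k/|\sin\arg p_*|$, or $\rho^k$ if $p_*$ is real. So the nominal plant lies in $\mathcal S(\kappa_0,\nu,\rho)$ for some $\kappa_0$ independent of $\varepsilon$. Let $\kappa\ge2\kappa_0$.

By (6), the active poles are $p$ and $\bar p$, and they are simple. By (29), $\mathcal H^0(\Delta)\asymp\|\Delta(p)\|^2$. The polynomial row $\chi=[(1-a_0)/\zeta\ \ \ 1+a_0]$ satisfies $\chi W^0=0$ and $\chi g=2$.

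**Two plants in the class.** Let $q$ be the real polynomial of least degree that agrees with $\psi$ on $\{p,\bar p\}$. Its coefficients tend to zero. Define
$$N=N^0-\zeta(q-\psi)\chi,\qquad N'=N^0-\zeta q\chi .$$
By (31), both plants satisfy conditions 1 and 2 and the bound $\|M_k\|\le\kappa d_k$ for large $T$. It remains to check their optimal closed loops.

The perturbation $\zeta(q-\psi)\chi$ annihilates $W^0$ and vanishes at $p$. By Lemma A.1(a), the plant $N$ therefore has exactly $W=W^0$ and $\Lambda=\Lambda^0$.

The filter $N'$ has degree at most $4$ and converges to $N^0$. Realize both in observer canonical form of dimension $4$. For the nominal plant, $\det(I-\zeta(A-BK))$ is the normalized stable spectral factor of $|a_0|^2+|\zeta a_0|^2$, which is $a_0$. So $A-BK$ has spectral radius $|p|<\rho$. Continuity of the stabilizing Riccati solution and (4) give $\sup_k\rho^{-k}\|W_k'-W_k^0\|\to0$. Both plants thus belong to $\mathcal S(\kappa,\nu,\rho)$.

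Their difference is $\Delta=\zeta\psi\chi$. By (31),
$$S\|\Delta\|_2^2+T\mathcal I(\Delta)\lesssim T^{-\varepsilon},\qquad T\mathcal H(\Delta)\gtrsim ST^{-3\varepsilon}.$$
Lemma IV.2 gives the lower bound $T^{\alpha-3\varepsilon}/\ell$, and $\varepsilon$ was arbitrary.

**Range of the exponent.** Let $\emptyset\ne E\ne\mathbb T$. Then $0<\omega<1$, which settles the case $\nu=1$. For $\nu<1$, the Poisson inequality gives $\Psi(s)\le-s-(1-s)\omega$, so $\alpha\le(1-\omega)/(2-\omega)<1/2$.

The slit disc $\{|\zeta|<1/\nu\}\setminus E$ is connected. The harmonic function on it with boundary values $-1$ on $E$ and $0$ on the outer circle extends to a member of $\mathcal U_0$. It exceeds $-1$ at the origin. Hence $\Psi(0)>-1$, and $\alpha>0$. ∎

### F. Technical tools

**T1 (self-normalized bound [16]).** Let $\phi_s$ be predictable, and let the scalars $\epsilon_s$ be conditionally centered Gaussian with variance at most $\kappa$. With probability at least $1-\delta$, for all $t$,
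$$\Big\|V_t^{-1/2}\sum_{s\le t}\epsilon_s\phi_s\Big\|^2\le\kappa\log\frac{\det V_t}{\delta^2\det J}.$$

**T2 (Gaussian bounds).** A scalar Gaussian $X$ of any mean satisfies $\mathbb Ee^{-X^2}\le\exp(-\min\{1,\mathrm{Var}X\}/3)$. A centered Gaussian vector $X$ with covariance at most $\lambda I$ satisfies, with probability at least $1-2e^{-s}$,
$$\tfrac13\mathbb E\|X\|^2-\lambda s\le\|X\|^2\le2\,\mathbb E\|X\|^2+4\lambda s .$$
The first bound follows from $\mathbb Ee^{-X^2}\le(1+2\,\mathrm{Var}X)^{-1/2}$. For the second, diagonalize the covariance and apply Markov's inequality to $e^{-\|X\|^2/\lambda}$ and $e^{\|X\|^2/(4\lambda)}$.

**T3 (Videnskii's inequality [17, Sec. 5.1]).** On a fixed arc $I$, a real trigonometric polynomial $\tau$ of degree at most $H$ satisfies $\max_I|\tau'|\lesssim H^2\max_I|\tau|$. Consequently, $\max_I\tau\lesssim H^2\int_I\tau\,dm$ when $\tau\ge0$.

**T4 (Ohsawa–Takegoshi extension from a point [18]).** Let $h$ be subharmonic on a disc $\Omega$, and let $p\in\Omega$ satisfy $h(p)>-\infty$. There is a holomorphic function $f$ on $\Omega$ with $|f(p)|^2=e^{h(p)}$ such that the area integral $\int_\Omega|f|^2e^{-h}$ is bounded by a constant depending only on $\Omega$.
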